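\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Simulator Calibration Outside the Support:\\ A Curvature Threshold for Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ABC calibrates a simulator by evaluating a kernel ridge regression at the observed data. When the simulator is misspecified, this point lies outside the support of the simulated data. We determine what the estimator does there. With a fixed Gaussian bandwidth it generally misses the posterior at the best fit. With a shrinking bandwidth and normalized weights, we obtain its equivalent kernel, its exact asymptotic variance and a central limit theorem. These reveal a phase transition in a number $\kappa$ that combines the misfit with the curvature of the simulator's range. For a fixed nugget and a nondegenerate posterior, the estimator is consistent if $\kappa<2$ and diverges if $\kappa>2$; we also settle the case $\kappa=2$. Stronger regularization, or the Laplace kernel, removes the transition. The results hold for kernel regression in general. With noisy labels, a Gaussian kernel classifier copies the Bayes label of the nearest point up to the reach of the data manifold, and its prediction is asymptotically a fair coin wherever $\kappa>2$.
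\end{abstract}

\section{Introduction}

Simulators are used for prediction in climate science, epidemiology and manufacturing, although they rarely reproduce the real system exactly. Calibration therefore looks for the parameters that fit best. If predictions are needed under an input distribution different from that of the data, the fit should be measured by an importance-weighted loss \citep{Shi00}. Often many parameters attain the best fit, and one wants their distribution.

\citet{KKY20} proposed to estimate this distribution by Kernel Approximate Bayesian Computation (Kernel ABC; \citealp{NFM13}) with an importance-weighted Gaussian kernel. The method regresses features of simulated parameters on simulated outputs, and evaluates the regression at the observed data. They pointed out that misspecification puts the observed data outside the support of the simulated outputs, and proved consistency under an identifiability assumption. That assumption, however, holds only when the data lie in the support (Sec.~\ref{sec:fixed}). Their question thus remains: \emph{what does kernel ridge regression estimate at a point outside the support?}

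There are two obstacles. The first is that no data ever fall near the query. Learning rates for conditional mean embeddings \citep{Gru12,Li22} and for Gaussian process regression on manifolds \citep{YD16} concern the error on the support. The covariate shift theory of \citet{MPW23} requires a density ratio, which does not exist here. \citet{CBP21} study out-of-distribution kernel regression by the nonrigorous replica method.

The second obstacle is that the weights are signed. For nonnegative weights the picture is known. Rejection ABC concentrates on the best fit \citep{FRR20}, and nearest neighbors and kernel smoothers extend the Bayes classifier by the nearest point of the support \citep{BC21}. Regression steps are less well understood. Linear adjustment can move the ABC posterior away from the best fit \citep{FRR20}, and the extrapolation error is left uncontrolled in recent work on neural posteriors \citep{Kel26}. \citet{Mah23} observe nearest-point behavior empirically for a normalized Nystr\"om extension, and describe extension off the manifold as an open area. In our problem the weights sum to one while their absolute values can sum to a power of the sample size, so an error made by flattening the support can be amplified polynomially.

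This work answers the question when the best fit is a nondegenerate smooth point of the support. Let $\kappa$ be the largest eigenvalue of the Hessian of the loss at that point, relative to the Gauss--Newton matrix. Let $N$ be the effective number of simulations within one bandwidth of it. Our main result (Theorem~\ref{thm:main}) says that the normalized estimator is centered at the desired posterior, with Gaussian fluctuations. For a fixed nugget and $\kappa>1$, their variance is an explicit constant times
\[
N^{1-2/\kappa}(\log N)^{d_\kappa/2-1},
\]
where $d_\kappa$ is the multiplicity of $\kappa$. Above $\kappa=2$, more simulations make the estimate worse. The theorem covers every polynomial regularization schedule. In particular, the schedule of \citet{KKY20} reaches their target for every $\kappa$, once the bandwidth shrinks and the weights are normalized. To our knowledge this is the first limit theory for kernel ridge regression at a fixed distance from a curved data manifold.

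The proof identifies an \emph{equivalent kernel} in the sense of \citet{Sil84}. On the support it reduces to the known one for the Gaussian kernel \citep{SW05,CY21}. We use the small-bandwidth expansions of manifold learning \citep{CL06}, the conjugation argument of \citet{CT73}, and polynomial reproduction as in scattered data approximation \citep{Wen05}. The same Hessian appears in Laplace expansions of Gaussian-smoothed densities near a manifold \citep{LY26}. The new step is to pass the curvature corrections of all orders through the ill-conditioned inverse without amplifying them.

Sec.~\ref{sec:back} fixes notation, and Sec.~\ref{sec:method} describes the target and the estimator. Sec.~\ref{sec:theory} states the results and Sec.~\ref{sec:ex} works out two examples. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Calibration under Covariate Shift}

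Fix data $(X_i,Y_i)_{i=1}^n$, importance weights $0<\beta(X_i)<\infty$, a simulator $r(x,\theta)$, and a prior $\Pi$ with support $\Theta\subset\R^{d_\Theta}$. We absorb the weights into the coordinates:
\[
y:=\big(\sqrt{\beta(X_i)}\,Y_i\big)_{i=1}^n,\qquad
\rr(\theta):=\big(\sqrt{\beta(X_i)}\,r(X_i,\theta)\big)_{i=1}^n .
\]
The weighted loss is then $L(\theta):=\frac12|\rr(\theta)-y|^2$. Let $P$ be the law of $\rr(\theta)$ under $\Pi$, and let $S\subset\R^n$ be its support. Misspecification means $y\notin S$.

\subsection{Conditional Mean Embeddings}

Let $(z_j,\Phi_j)_{j\ge1}$ be i.i.d., with $z_j\sim P$ and $\Phi_j$ a bounded random element of a separable Hilbert space. Write
\[
f(z):=\E[\Phi_1\mid z_1=z],\qquad \Sigma(z):=\mathrm{Cov}(\Phi_1\mid z_1=z).
\]
Let $k_\sigma(z,z'):=\exp(-|z-z'|^2/2\sigma^2)$, $G:=(k_\sigma(z_i,z_j))_{i,j\le m}$ and $\mathbf k(y):=(k_\sigma(z_j,y))_{j\le m}$. Kernel ridge regression at $y$ is
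\begin{equation}\label{eq:krr}
\hat\mu:=\sum_{j=1}^m w_j\Phi_j,\qquad w:=(G+\lambda I)^{-1}\mathbf k(y),\qquad \lambda:=m\varepsilon>0 .
\end{equation}
We call $\lambda$ the nugget. A fixed $\lambda$ corresponds to Gaussian process regression with a fixed noise variance.

Kernel ABC takes $\theta_j\sim\Pi$, $z_j=\rr(\theta_j)$ and $\Phi_j=k_\Theta(\cdot,\theta_j)$, where $k_\Theta$ is a bounded continuous kernel with reproducing kernel Hilbert space (RKHS) $\Hs_\Theta$. Then $f(z)$ is the kernel mean of the posterior given $\rr(\theta)=z$ \citep{Son09}, and \eqref{eq:krr} is the estimator of \citet{KKY20}. Limits are taken as $m\to\infty$, with $y$ fixed.

\section{Calibration Method}\label{sec:method}

\subsection{Target Posterior and Its Geometry}

\begin{assumption}\label{as:geo}
The point $y$ has a unique nearest point $z^*$ in $S$. Near $z^*$, the set $S$ is a $C^\infty$ submanifold without boundary, of dimension $d\ge1$, on which $P$ has a positive $C^\infty$ density $p$. The Hessian $A$ of $z\mapsto\frac12|z-y|^2$ on $S$ at $z^*$, in an orthonormal basis of the tangent space, is positive definite.
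\end{assumption}

No regularity is required away from $z^*$. If $S$ is a compact smooth manifold without boundary and $p$ is smooth and positive, the assumption holds for almost every $y\in\R^n$, by the theorems of Rademacher and Sard.

Our target is $\mu^*:=f(z^*)$, for the version of $f$ that is continuous near $z^*$. In calibration this is the embedding of the posterior given the best-fitting outputs, as in \citet{KKY20}. Put $\Sigma^*:=\Sigma(z^*)$. For a characteristic $k_\Theta$, we have $\Sigma^*\ne0$ exactly when this posterior is not a point mass.

Let $\kappa_1,\dots,\kappa_d$ be the eigenvalues of $A$. Let $\kappa$ be the largest, and $d_\kappa$ its multiplicity. Each $\kappa_i-1$ equals the misfit $|y-z^*|$ times a principal curvature of $S$, counted positive when $S$ bends away from $y$. Thus $A=I$ for an exact fit or a linear simulator.

Suppose $\rr$ is a submersion onto $S$ at a minimizer $\theta^*$ of $L$. Put $H:=\nabla^2L(\theta^*)$ and $H_0:=\nabla\rr(\theta^*)^\top\nabla\rr(\theta^*)$. The chain rule gives
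\[
\kappa=\max\{v^\top Hv: v^\top H_0v=1\}.
\]
For invertible $H_0$, the inequality $\kappa<2$ says that $I-H_0^{-1}H$ has spectral radius less than one. This is the classical condition for local convergence of the Gauss--Newton method \citep[Ch.~9]{Bjo96}.

\subsection{Kernel ABC with Normalized Weights}

We let $\sigma\to0$. All weights are then exponentially small when $y\notin S$, so we use
\begin{equation}\label{eq:norm}
\bar\mu:=\sum_{j=1}^m\bar w_j\Phi_j,\qquad \bar w_j:=w_j\Big/\sum_{i=1}^m w_i .
\end{equation}
This normalization is known as limit kriging \citep{Jos06}. Underflow is avoided by dividing $\mathbf k(y)$ by its largest entry. We set $\|\bar\mu\|=\infty$ if the denominator vanishes.

\begin{assumption}\label{as:tune}
The sequences $\sigma=\sigma_m$ and $\lambda=\lambda_m$ are deterministic. For some $c>0$ and all large $m$, we have $\sigma\le m^{-c}$, $m\sigma^d\ge m^c$ and $m^{-1/c}\le\lambda\le m^{1/c}$.
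\end{assumption}

\begin{assumption}\label{as:reg}
The map $\Sigma$ is continuous at $z^*$ in trace norm. The map $f$ is $C^s$ near $z^*$, for an integer $s\ge1$ such that $m\sigma^{2s+d}\le m^{-c}$ for some $c>0$ and all large $m$.
\end{assumption}

The last condition is the usual undersmoothing. It follows from Assumption~\ref{as:tune} if $f$ is $C^\infty$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Fixed Bandwidth}\label{sec:fixed}

Assumption 1 of \citet{KKY20} requires the projection of $k_\sigma(\cdot,y)$ onto the closed span of $\{k_\sigma(\cdot,z):z\in S\}$ to equal $k_\sigma(\cdot,z)$ for some $z\in S$. Both functions have norm one. They must therefore coincide, which gives $y=z\in S$. The next result shows that, for $y\notin S$, the desired conclusion fails in general.

\begin{theorem}\label{thm:fixed}
Let $\Theta$ be compact, $\rr$ be $C^\infty$ on $\R^{d_\Theta}$, and $k_\Theta$ be a Mat\'ern kernel on $\Theta$. Let $y\notin S$, let $\sigma$ be fixed, and let $\varepsilon\to0$ at any rate. The following hold almost surely.
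\begin{enumerate}
\item[(a)] Suppose scalar multiples of $\hat\mu$ converge along a subsequence to the embedding of a probability measure on $\rr^{-1}(z^*)$, where $z^*\in S$. Then all of $S$ lies in the hyperplane through $z^*$ orthogonal to $y-z^*$.
\item[(b)] If no nonzero entire function vanishes on $S$, then $\|\hat\mu\|\to\infty$ and $\|\bar\mu\|\to\infty$.
\end{enumerate}
If $\Theta$ has an interior point, the simulators satisfying the condition in (b) are dense in $C^\infty$.
\end{theorem}

\subsection{The Equivalent Kernel Outside the Support}

Identify the tangent space at $z^*$ with $\R^d$. All integrals over $\R^d$ are taken against Lebesgue measure divided by $(2\pi)^{d/2}$. This includes $L^2$ norms and the Fourier transform $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. Define
\[
N:=(2\pi)^{d/2}p(z^*)\,m\sigma^d,\qquad \eta:=\lambda/N,\qquad \delta:=\sigma+N^{-1/2},
\]
and define a function $K$ on $\R^d$ and a number $V_m$ by
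\begin{equation}\label{eq:K}
\hat K(\xi):=(1+\eta)\,\frac{e^{-\xi^\top A^{-1}\xi/2}}{e^{-|\xi|^2/2}+\eta},\qquad
V_m:=\frac{\|K\|_2^2}{N}.
\end{equation}
Let $U$ be a sufficiently small fixed neighborhood of $z^*$ in $S$. For $z_j\in U$, let $x_j$ be the tangential component of $(z_j-z^*)/\sigma$. The notation $\tO$ hides powers of $\log m$.

\begin{theorem}\label{thm:ek}
Suppose Assumptions~\ref{as:geo} and \ref{as:tune} hold, and let $q$ be a polynomial on $\R^d$. Outside an event whose probability decays faster than every power of $m$,
\begin{gather}
\sum_j w_j=\frac{k_\sigma(z^*,y)}{(1+\eta)\sqrt{\det A}}\,\big(1+\tO(\delta)\big),\label{eq:mass}\\
\sum_j\Big(\bar w_j-\frac{K(x_j)}{N}\one_{z_j\in U}\Big)^2=\tO(\delta^2)\,V_m,\qquad
\sum_j\bar w_j^2=\big(1+\tO(\delta)\big)V_m,\label{eq:l2}\\
\sum_{z_j\in U}\bar w_j\,q(x_j)=\int Kq\,dx+O(\sigma)+\tO(N^{-1/2}).\label{eq:mom}
\end{gather}
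Moreover, $\int Kq\,dx$ is bounded uniformly in $\eta$.
\end{theorem}

Formula \eqref{eq:K} has a simple reading. Restricted to $S$, the function $k_\sigma(\cdot,y)$ is approximately a Gaussian bump of covariance $\sigma^2A^{-1}$. The regression deconvolves it by a Gaussian of covariance $\sigma^2I$. If $\kappa>1$, the bump is narrower than the kernel in some direction, and the deconvolution is ill-posed. The weights then oscillate with large amplitude, although by \eqref{eq:mom} all their moments remain bounded.

\subsection{The Phase Transition}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:geo}--\ref{as:reg} hold.
\begin{enumerate}
\item[(a)] We have
\[
\bar\mu-\mu^*=B_m+\sqrt{V_m}\,Z_m,
\]
where $\|B_m\|=O(\sigma^2)+o(\sqrt{V_m})$ almost surely and $Z_m$ converges in law to $\mathcal N(0,\Sigma^*)$. Hence $V_m\to0$ is sufficient for $\bar\mu\to\mu^*$ in probability. It is also necessary if $\Sigma^*\ne0$.
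\item[(b)] Let $\eta\to0$ and $\Lambda:=\log(1/\eta)$. If $\kappa\le1$, then $V_m=O(\Lambda^{d/2}/N)$. If $\kappa>1$, then
\begin{equation}\label{eq:V}
V_m\sim c_A\,\frac{\Gamma(2/\kappa)\,\Gamma(2-2/\kappa)}{\Gamma(d_\kappa/2)}\;
\lambda^{2/\kappa-2}\,N^{1-2/\kappa}\,\Lambda^{d_\kappa/2-1},
\qquad c_A:=\prod_{\kappa_i<\kappa}\Big(\frac2{\kappa_i}-\frac2\kappa\Big)^{-1/2}.
\end{equation}
\item[(c)] Let $\lambda$ be fixed and $\Sigma^*\neq0$. Then $\bar\mu$ is consistent if and only if
\[
\kappa<2,\qquad\text{or}\qquad \kappa=2\ \text{ and }\ d_\kappa=1 .
\]
If $\kappa=d_\kappa=2$, the error converges in law to $\mathcal N(0,c_A\Sigma^*/\lambda)$. In all remaining cases, $\|\bar\mu\|\to\infty$ in probability.
\item[(d)] If $\varepsilon\ge m^{-1/2}$ for large $m$, then $\bar\mu$ is consistent for every $\kappa$.
\end{enumerate}
\end{theorem}

Part (d) covers the schedule $\varepsilon\propto m^{-b/(1+4b)}$, $b>1$, of \citet{KKY20}. Its exponent is sharp. If $\varepsilon=m^{-a}$ with $a>1/2$, then \eqref{eq:V} diverges when $\kappa$ is large and $\sigma=m^{-c}$ with $c$ small.

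The transition is a feature of the Gaussian kernel.

\begin{proposition}\label{prop:laplace}
Replace $k_\sigma$ by $\exp(-|z-z'|/\sigma)$. Suppose Assumptions~\ref{as:geo} and \ref{as:tune} hold, $y\notin S$, $\lambda$ is fixed, and $f$ is $C^\infty$ near $z^*$. Then $\bar\mu\to\mu^*$ in probability for every $\kappa$.
\end{proposition}

\subsection{Consequences for Sensitivity Analysis and Classification}

\citet{KKY20} read the spread of the estimated posterior as a sensitivity analysis. For an identifiable simulator we can compute the spread of the weighted sample.

\begin{corollary}\label{cor:cov}
Suppose Assumptions~\ref{as:geo} and \ref{as:tune} hold, $\eta\to0$, and $\Theta$ is bounded. Suppose $\Theta\cap\rr^{-1}(U)$ is open and $\rr$ maps it onto $U$ by a $C^\infty$ diffeomorphism. Then, for every $\kappa$, almost surely $\bar\theta:=\sum_j\bar w_j\theta_j=\theta^*+o(\sigma)$ and
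\[
\sigma^{-2}\sum_j\bar w_j(\theta_j-\bar\theta)(\theta_j-\bar\theta)^\top\longrightarrow H^{-1}-H_0^{-1}.
\]
\end{corollary}

The limit measures misfit and curvature. It vanishes for an exact fit, and it has a negative eigenvalue whenever $\kappa>1$.

Next consider labels $\Phi_j\in\{\pm1\}$ and the usual classifier $y\mapsto\operatorname{sign}\hat\mu(y)$. By \eqref{eq:mass}, normalization does not change its prediction. Let $\Omega$ be the set of $y$ satisfying Assumption~\ref{as:geo}.

\begin{corollary}\label{cor:class}
Let $S$ be a compact $C^\infty$ manifold without boundary. Let $p>0$ and $f$ be $C^\infty$, with $|f|<1$. Let Assumption~\ref{as:tune} hold with $\lambda$ fixed.
\begin{enumerate}
\item[(a)] Let $\mathcal Y$ be a compact subset of $\{y\in\Omega:\kappa(y)<2,\ f(z^*(y))\ne0\}$. Almost surely, for all large $m$, we have $\operatorname{sign}\hat\mu(y)=\operatorname{sign}f(z^*(y))$ for all $y\in\mathcal Y$.
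\item[(b)] At any finitely many points of $\{y\in\Omega:\kappa(y)>2\}$ with distinct nearest points, the predictions converge in law to independent fair signs. Each nonempty open subset of this region receives both labels with probability tending to one.
\end{enumerate}
Every point at distance less than the reach of $S$ lies in $\Omega$ and has $\kappa<2$. Among the points within distance $t$ of $S$, those with $\kappa>2$ make up a volume fraction $1-O(t^{-d})$ as $t\to\infty$.
\end{corollary}

Here the reach is the largest distance below which nearest points are always unique \citep{Fed59}. Our analysis does not cover best fits on the boundary of $S$, singular $A$, or bandwidths that shrink more slowly than every power of $m$.

\section{Examples}\label{sec:ex}

Both examples are evaluated in closed form; we report no numerical experiments.

\subsection{A Transition Caused by Importance Weights}

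{\bf Setting.} Let $r(x,\theta)=\cos(x-\theta_1-\theta_2)$, and let the real system be $a\cos x$ with $a>1$. Observe it without noise at $X_1=0$ and $X_2=\pi/2$, with importance weights $\beta_1,\beta_2$. Take a Gaussian $k_\Theta$ and a smooth compactly supported prior density that is positive on $[-4,4]^2$. Then $S$ is an ellipse parametrized by $\phi=\theta_1+\theta_2$ modulo $2\pi$. The best fit is $\phi=0$, the map $f$ is smooth, and $\Sigma^*\ne0$.

{\bf Results.} Since $2L=\beta_1(a-\cos\phi)^2+\beta_2\sin^2\phi$, we get
\[
\kappa=1+(a-1)\beta_1/\beta_2 .
\]
With a fixed nugget, calibration is consistent exactly when $(a-1)\beta_1\le\beta_2$. For $a=1.2$ it is consistent with equal weights. With $\beta_1/\beta_2=10$ its error grows like $N^{1/6}(\log N)^{-1/4}$. Covariate shift adaptation can thus push an arbitrarily small misspecification over the threshold.

\subsection{Regression on a Sphere}

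{\bf Setting.} Let $S$ be the unit sphere in $\R^{d+1}$, with smooth $p>0$, smooth $f$, constant $\Sigma\ne0$ and fixed $\lambda$. For $y\ne0$ we have $A=|y|\,I$.

{\bf Results.} The normalized prediction converges to $f(y/|y|)$ for $0<|y|<2$, and diverges for $|y|>2$. At $|y|=2$ we have $V_m\sim(\log N)^{d/2-1}/(\lambda\Gamma(d/2))$. On this critical sphere the prediction is consistent for $d=1$, has Gaussian errors of order one for $d=2$, and diverges for $d\ge3$.

\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:fixed}}

For $x\in\R^n$, the vector $w(x):=(G+\lambda I)^{-1}\mathbf k(x)$ minimizes
\[
\Big\|k_\sigma(\cdot,x)-\sum_jt_jk_\sigma(\cdot,z_j)\Big\|^2+\lambda|t|^2
\]
over $t\in\R^m$, where the norm is that of the RKHS. Uniform weights on the sample points within distance $a$ of $x$ bound the minimum by $a^2/\sigma^2+m\varepsilon/\#\{j\le m:|z_j-x|<a\}$. Apply the strong law of large numbers to a countable base of balls. Almost surely, the minimum then tends to zero for every $x\in S$. By the symmetry of $G$,
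\begin{equation}\label{eq:repro}
\sum_jw_j(y)k_\sigma(z_j,x)=\sum_jw_j(x)k_\sigma(z_j,y)\longrightarrow k_\sigma(x,y)\qquad(x\in S).
\end{equation}
The space $\Hs_\Theta$ consists of restrictions of Sobolev functions. Hence $\varphi\mapsto\varphi\circ\rr$ is continuous from $C^\infty(\R^n)$ to $\Hs_\Theta$, and $\langle\hat\mu,\varphi\circ\rr\rangle=\sum_jw_j\varphi(z_j)$.

(a) Pair the convergent sequence $c_m\hat\mu$ with $k_\sigma(\rr(\cdot),x)$. By \eqref{eq:repro}, $c_m\to k_\sigma(x,z^*)/k_\sigma(x,y)$ for every $x\in S$. This ratio is therefore constant on $S$. Taking logarithms, $(x-z^*)\cdot(y-z^*)$ is constant on $S$, and it vanishes at $x=z^*$.

(b) Suppose $c_m\hat\mu$ is bounded along a subsequence, and pass to a weakly convergent one. Then $\mathcal D(\varphi):=\lim c_m\sum_jw_j\varphi(z_j)$ is a distribution supported in $S$. The function $F(x):=\mathcal D(k_\sigma(\cdot,x))$ is entire. It determines $\mathcal D$, because the Fourier transform of the Gaussian has no zeros.

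If $c_m=1$, then \eqref{eq:repro} gives $F=k_\sigma(\cdot,y)$ on $S$, and hence everywhere. Thus $\mathcal D$ is the point mass at $y\notin S$, a contradiction. This proves $\|\hat\mu\|\to\infty$. If $c_m=1/\sum_jw_j$, boundedness now forces $c_m\to0$. Then $F=0$ on $S$, so $\mathcal D=0$, which contradicts $\mathcal D(1)=1$.

For density, start from a polynomial map $\rr_0$. Choose smooth functions $\chi_i$ with disjoint supports in $\Theta$, each equal to one on some ball. Let $(e_i)$ visit each member of a countable dense set of unit vectors infinitely often. Put $\rr=\rr_0+\sum_it_ie_i\chi_i$, where $t_i>0$ tends to zero so fast that the sum is as small as desired in $C^\infty$. If an entire $F$ vanishes on $S$, then $F(\rr_0(\theta)+t_ie_i)$ vanishes on a ball, hence for all $\theta$. For a dense set of directions $e$, the zeros of $t\mapsto F(\rr_0(0)+te)$ thus accumulate at $0$. So $F=0$. \qed

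\subsection{Proof of Theorem~\ref{thm:ek}}

{\bf Notation.} Take $z^*=0$ and write $U$ as a graph $\{(v,g(v))\}$ over its tangent space, so that $g(0)=0$ and $\nabla g(0)=0$. In this chart $P$ has Lebesgue density $p(z^*)\rho(v)$, where $\rho$ is smooth and $\rho(0)=1$. Put
\begin{gather*}
z(x):=(\sigma x,g(\sigma x)),\qquad k(x,x'):=k_\sigma(z(x),z(x')),\qquad d\nu:=\rho(\sigma x)\,dx,\\
b(x):=\frac{k_\sigma(z(x),y)}{k_\sigma(z^*,y)},\qquad b_0(x):=e^{-x^\top Ax/2},\qquad \gamma:=b/b_0 .
\end{gather*}
The points $x_j$ have intensity $N\nu$. Let $\mathbf b:=\mathbf k(y)/k_\sigma(z^*,y)\in(0,1]^m$ and $\tilde w:=(G+\lambda I)^{-1}\mathbf b$. Let
\[
\ell:=\log m,\qquad R:=\ell^3,\qquad W_a:=[-aR,aR]^d,\qquad \I_a:=\{j:z_j\in U,\ x_j\in W_a\}.
\]
For large $m$, points of $S$ outside $z(W_2)$ are at distance at least $\sigma R$ from $z(W_1)$.

We use Taylor expansions of a fixed order $J$. Call a quantity \emph{negligible} if, for any prescribed $Q$, it is $O(m^{-Q})$ once $J$ is large enough. Write $\doteq$ for equality up to a negligible error. The numbers $N$, $\lambda$, $\eta$ and their inverses are bounded by powers of $m$ that do not depend on $J$. Multiplication by them therefore preserves negligibility.

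We have $k(x,x')=e^{-|x-x'|^2/2}\exp(-|g(\sigma x)-g(\sigma x')|^2/2\sigma^2)$. Also, $\log\gamma(x)$ is $\sigma^{-2}$ times a smooth function of $\sigma x$ that vanishes to third order. Taylor's theorem gives polynomials $a_i,c_i$, independent of $m$ and with $a_0=c_0=1$, such that uniformly for $x,x'\in W_3$,
\begin{equation}\label{eq:taylor}
k(x,x')\rho(\sigma x')=e^{-|x-x'|^2/2}\sum_{i<J}\sigma^ia_i(x,x')+\tO(\sigma^J),\qquad
\gamma(x)=\sum_{i<J}\sigma^ic_i(x)+\tO(\sigma^J).
\end{equation}
Define
\[
T_ih(x):=\int_{\R^d}e^{-|x-x'|^2/2}a_i(x,x')h(x')\,dx',\qquad
T:=\sum_{i<J}\sigma^iT_i,\qquad u:=(T_0+\eta)^{-1}b_0 .
\]
The operator $T_0$ has Fourier multiplier $e^{-|\xi|^2/2}$. Hence
\begin{equation}\label{eq:u}
u=\hat u(0)K,\qquad \hat u(0)=\frac1{(1+\eta)\sqrt{\det A}},\qquad
\frac{\|b_0\|_2}{1+\eta}\le\|u\|_2\le\frac{\|b_0\|_2}{\eta}.
\end{equation}

We need three lemmas.

\begin{lemma}\label{lem:loc}
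The entries $\mathbf b_j$ with $j\notin\I_1$, and $\tilde w_j$ with $j\notin\I_2$, are negligible.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:geo}, $|z-y|^2-|y|^2\ge c\min(|z|^2,1)$ on $S$. Thus $\mathbf b_j\le e^{-cR^2/2}$ for $j\notin\I_1$.

Let $\omega\in\R^n$ with $|\omega|=1/\ell$. Put $M:=\mathrm{diag}(e^{\omega\cdot z_j/\sigma})$, and let $\xi$ be standard normal in $\R^n$. We have $e^{\omega\cdot v-|v|^2/2}=e^{|\omega|^2/2}\,\E e^{i\xi\cdot(v-\omega)}$. So every $t\in\R^m$ satisfies
\[
t^\top MGM^{-1}t=e^{|\omega|^2/2}\,\E\Big[\cos(\xi\cdot\omega)\Big|\sum_jt_je^{i\xi\cdot z_j/\sigma}\Big|^2\Big]
\ge-2m|t|^2\Pr\big(|\xi\cdot\omega|>\tfrac\pi2\big)\ge-4me^{-\ell^2}|t|^2 .
\]
For large $m$ the right side is at least $-\lambda|t|^2/2$, so $\|M(G+\lambda I)^{-1}M^{-1}\|\le2/\lambda$. Taking $\omega$ parallel to $z_i-z_j$ gives
\[
\big|[(G+\lambda I)^{-1}]_{ij}\big|\le2\lambda^{-1}e^{-|z_i-z_j|/(\sigma\ell)}.
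\]
For $i\notin\I_2$, split the sum defining $\tilde w_i$ according to whether $j\in\I_1$. This yields $|\tilde w_i|\le2m\lambda^{-1}(e^{-\ell^2}+e^{-cR^2/2})$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $D$ be a fixed differential operator with polynomial coefficients. Then $|Du(x)|\le\tO(\|u\|_2)\,e^{-|x|/(2\ell)}$ on $\R^d$.
\end{lemma}

\begin{proof}
Let $\zeta=\xi+i\omega$ with $|\omega|\le1/\ell$. If $|\xi|\le\ell$, then $\mathrm{Re}\,e^{-\zeta\cdot\zeta/2}\ge\cos(1)\,e^{-|\xi|^2/2}$. If $|\xi|>\ell$, then $|e^{-\zeta\cdot\zeta/2}|\le2e^{-\ell^2/2}\le\eta/4$ for large $m$. In both cases,
\[
|e^{-\zeta\cdot\zeta/2}+\eta|\ge\tfrac12\big(e^{-|\xi|^2/2}+\eta\big).
\]
Thus $\hat u$ is holomorphic on this tube, with $|\hat u(\zeta)|\le C\hat u(\xi)$. Shifting the contour in the inversion formula gives
\[
|\partial^\alpha u(x)|\le Ce^{-|x|/\ell}\int(1+|\xi|)^{|\alpha|}\hat u(\xi)\,d\xi .
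\]
The integral over $|\xi|\le\ell$ is $\tO(\|u\|_2)$ by Cauchy--Schwarz. The rest is negligible, since $\hat u\le\hat b_0/\eta$. Finally, $|x|^ae^{-|x|/(2\ell)}=\tO(1)$ for each fixed $a\ge0$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $a\in\{1,3\}$, and let $h=h_m$ be a deterministic function on $W_a$ with $\|h\|_\infty\le1$. Outside an event of probability $O(e^{-c\ell^2})$, the following hold.
\begin{enumerate}
\item[(i)] $N^{-1}\sum_{j\in\I_a}h(x_j)=\int_{W_a}h\,d\nu+\tO(N^{-1/2})$. In particular, $|\I_a|=\tO(N)$.
\item[(ii)] There is a function $h^\sharp$ on $W_a$ with $\|h^\sharp-h\|_\infty=\tO(N^{-1/2})$ such that, uniformly in $x\in W_2$,
\[
\frac1N\sum_{j\in\I_a}k(x,x_j)h^\sharp(x_j)\doteq\int_{W_a}k(x,x')h(x')\,d\nu(x').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (i) has independent terms bounded by $1/N$, with total variance at most $\nu(W_a)/N$. Apply Bernstein's inequality with deviation $\ell\sqrt{\nu(W_a)/N}$.

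For (ii), let $\mathcal V$ be the space of polynomials of degree at most $\ell^7$ in each variable. Its tensor Legendre basis $(\varphi_\alpha)$, orthonormal on $W_a$, has $\tO(1)$ elements, each of supremum norm $\tO(1)$. Apply (i) to all the products $\varphi_\alpha\varphi_{\alpha'}$ and $h\varphi_\alpha$. The empirical Gram matrix of the basis is then $I+\tO(\delta)$ in operator norm, and the quadrature errors of the $h\varphi_\alpha$ are $\tO(N^{-1/2})$. Solving the corresponding linear system gives $h^\sharp\in h+\mathcal V$ with $\|h^\sharp-h\|_\infty=\tO(N^{-1/2})$ and
\[
\frac1N\sum_{j\in\I_a}\varphi(x_j)h^\sharp(x_j)=\int_{W_a}\varphi h\,d\nu\qquad\text{for all }\varphi\in\mathcal V .
\]
It remains to approximate $k(x,\cdot)$ on $W_a$ by an element of $\mathcal V$, with negligible error. Since $|x-x'|^2=O(\ell^6)$, we can truncate the exponential series of $e^{-|x-x'|^2/2}$ after $\lfloor\ell^7/3\rfloor$ terms. The other factor of $k$ is within $\tO(\sigma^J)$ of a polynomial of bounded degree, as in \eqref{eq:taylor}.
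\end{proof}

We now prove the theorem. Lemma~\ref{lem:quad} is applied, after scaling, to finitely many functions.

\medskip\noindent{\bf Step 1: removing the curvature.}
Integration by parts gives, for every Schwartz function $h$ and every multi-index $\alpha$,
\[
x^\alpha\,T_0h=T_0\big((x-\nabla)^\alpha h\big).
\]
Apply this to each monomial of $a_i$ and $c_i$. We obtain differential operators $D_i,E_i$ with polynomial coefficients, independent of $m$, such that
\[
T_ih=T_0D_ih,\qquad c_i\,T_0h=T_0E_ih,\qquad D_0=E_0=I .
\]
Every correction thus has $T_0$ as a left factor, and can be cancelled without inverting $T_0$. Define
\[
u_0:=u,\qquad u_i:=E_iu-\sum_{i'=1}^iD_{i'}u_{i-i'},\qquad \tilde u:=\sum_{i<J}\sigma^iu_i .
\]
Lemma~\ref{lem:decay} applies to each $u_i$. Hence $\|\tilde u-u\|_\infty=\tO(\sigma\|u\|_2)$, and $\tilde u$ is negligible outside $W_1$, with exponential decay. Collecting powers of $\sigma$, we get on $W_2$
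\begin{equation}\label{eq:primal}
T\tilde u=\sum_{i<J}\sigma^iT_0E_iu+\tO(\sigma^J\|u\|_2)\doteq\gamma\,T_0u=\gamma(b_0-\eta u)=b-\eta\gamma u .
\end{equation}

\medskip\noindent{\bf Step 2: the weights.}
Apply Lemma~\ref{lem:quad} to $\tilde u$ on $W_1$. Define three vectors, equal to zero off $\I_1$, by
\[
t_j:=\tilde u^\sharp(x_j)/N,\qquad t_j':=\gamma(x_j)u(x_j)/N,\qquad t^\circ_j:=u(x_j)/N\qquad(j\in\I_1).
\]
For $i\in\I_2$, Lemma~\ref{lem:quad}(ii), \eqref{eq:taylor} and \eqref{eq:primal} give $(Gt)_i\doteq T\tilde u(x_i)\doteq\mathbf b_i-\lambda t'_i$. For $i\notin\I_2$, both $(Gt)_i$ and $\mathbf b_i$ are negligible, and $t'_i=0$. Therefore $\mathbf b\doteq Gt+\lambda t'$, and
\[
\tilde w\doteq t+\lambda(G+\lambda I)^{-1}(t'-t).
\]
The matrix $\lambda(G+\lambda I)^{-1}$ has norm at most one. The vectors $t-t^\circ$ and $t'-t^\circ$ have $\tO(N)$ nonzero entries, each of size $\tO(\delta\|u\|_2/N)$. Applying also Lemma~\ref{lem:quad}(i) to $u^2$, we obtain
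\begin{equation}\label{eq:step2}
|\tilde w-t^\circ|=\tO(\delta)\,\frac{\|u\|_2}{\sqrt N},\qquad
|t^\circ|^2=\big(1+\tO(\delta)\big)\frac{\|u\|_2^2}{N},\qquad
\sum_j|\tilde w_j|=\tO(\|u\|_2).
\end{equation}
The last bound follows from the first two, Cauchy--Schwarz on $\I_2$, and Lemma~\ref{lem:loc}.

\medskip\noindent{\bf Step 3: the moments.}
The bounds \eqref{eq:step2} do not determine $\sum_j\tilde w_j$, which can be polynomially smaller than $\|u\|_2$. We solve the adjoint equation instead.

Each $T_i$ maps polynomials to polynomials, and $T_0-I$ lowers the degree. On polynomials of bounded degree, $(T_0+\eta)^{-1}$ is therefore a finite Neumann series of norm $O(1/(1+\eta))$. Define
\[
h_0:=(T_0+\eta)^{-1}q,\qquad h_i:=-(T_0+\eta)^{-1}\sum_{i'=1}^iT_{i'}h_{i-i'},\qquad h:=\sum_{i<J}\sigma^ih_i .
\]
These polynomials have bounded degree and coefficients $O(1/(1+\eta))$, and $(T+\eta)h\doteq q$ on $W_2$.

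Apply Lemma~\ref{lem:quad} to $h$ on $W_3$. Put $\tau_j:=h^\sharp(x_j)/N$ on $\I_3$, and $\tau_j:=0$ elsewhere. For $x\in W_2$, the part of the integral $Th(x)$ outside $W_3$ is negligible. Hence
\[
\big((G+\lambda I)\tau\big)_i\doteq q(x_i)+\eta\,(h^\sharp-h)(x_i)\qquad(i\in\I_2).
\]
Now use $\tilde w^\top(G+\lambda I)\tau=\mathbf b^\top\tau$. The indices outside $\I_2$ contribute a negligible amount, by Lemma~\ref{lem:loc}. By \eqref{eq:step2} and \eqref{eq:u}, $\eta\sum_j|\tilde w_j|=\tO(1)$. Since $\|h^\sharp-h\|_\infty=\tO(N^{-1/2})/(1+\eta)$, we get
\[
\sum_{i\in\I_2}\tilde w_iq(x_i)=\mathbf b^\top\tau+\frac{\tO(N^{-1/2})}{1+\eta}
=\int_{W_3}bh\,d\nu+\frac{\tO(N^{-1/2})}{1+\eta}.
\]
The second equality uses Lemma~\ref{lem:quad}(i) for $bh$.

On $W_3$ we have $|\gamma(x)\rho(\sigma x)-1|\le C\sigma(1+|x|)^3$. The last integral is therefore $\int b_0h_0\,dx+O(\sigma)/(1+\eta)$. By Fubini's theorem,
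\[
\int b_0h_0\,dx=\int u\,(T_0+\eta)h_0\,dx=\hat u(0)\int Kq\,dx .
\]
This shows that $\int Kq\,dx$ is bounded uniformly in $\eta$, and that
\begin{equation}\label{eq:step3}
\sum_{i\in\I_2}\tilde w_iq(x_i)=\hat u(0)\Big(\int Kq\,dx+O(\sigma)+\tO(N^{-1/2})\Big).
\end{equation}
Taking $q=1$ proves \eqref{eq:mass}. Dividing \eqref{eq:step2} and \eqref{eq:step3} by $\sum_j\tilde w_j$ proves \eqref{eq:l2} and \eqref{eq:mom}. The omitted indices are negligible by Lemmas~\ref{lem:loc} and \ref{lem:decay}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

(a) By the Borel--Cantelli lemma, the estimates above hold almost surely for all large $m$. Put
\[
B_m:=\sum_j\bar w_j(f(z_j)-\mu^*),\qquad Z_m:=V_m^{-1/2}\sum_j\bar w_j(\Phi_j-f(z_j)).
\]

{\bf The bias.} Only $j\in\I_2$ matters. There we expand
\[
f(z(x))-\mu^*=\sum_{1\le|\alpha|<s}\sigma^{|\alpha|}f_\alpha x^\alpha+\tO(\sigma^s).
\]
The function $K$ is even, so its first moments vanish. By \eqref{eq:step2}, $\sum_j|\bar w_j|=\tO(\sqrt{NV_m})$. Thus \eqref{eq:mom} gives
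\begin{equation}\label{eq:bias}
\|B_m\|=O(\sigma^2)+\tO(\sigma N^{-1/2})+\tO(\sigma^s\sqrt{NV_m}).
\end{equation}
Since $\hat K\ge e^{-\xi^\top A^{-1}\xi/2}$, we have $V_m\ge c/N$. By Assumptions~\ref{as:tune} and \ref{as:reg}, the last two terms are $o(\sqrt{V_m})$.

{\bf The fluctuations.} Given $(z_j)_{j\ge1}$, the terms of $Z_m$ are independent and centered. By \eqref{eq:l2} and Lemma~\ref{lem:decay}, $\max_j|\bar w_j|=\tO(\delta)\sqrt{V_m}$, so the terms tend to zero uniformly. The conditional covariance is $V_m^{-1}\sum_j\bar w_j^2\Sigma(z_j)$. It converges to $\Sigma^*$ in trace norm, by \eqref{eq:l2}, Lemma~\ref{lem:loc} and Assumption~\ref{as:reg}. Lindeberg's theorem gives convergence of the finite-dimensional projections, and the trace norm convergence gives tightness.

If $V_m\ge c>0$ along a subsequence, then $(\bar\mu-\mu^*)/\sqrt{V_m}$ converges in law to $\mathcal N(0,\Sigma^*)$ along it. When $\Sigma^*\ne0$ this law has no atom at zero. This proves necessity, and also divergence when $V_m\to\infty$.

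\medskip
(b) If $\kappa\le1$, then $\hat K\le(1+\eta)\min(1,\eta^{-1}e^{-|\xi|^2/2})$, which gives $\|K\|_2^2=O(\Lambda^{d/2})$.

Let $\kappa>1$ and diagonalize $A$. Put $t_i=\xi_i^2/2$, $t=\sum_it_i$ and $\alpha_i=2/\kappa_i-2/\kappa$. Then $\xi^\top A^{-1}\xi=2t/\kappa+\sum_i\alpha_it_i$. Under our normalized measure, $t_i$ has density $t_i^{-1/2}/\Gamma(1/2)$. With ordinary Lebesgue measure in $t$, Parseval's identity gives
\[
\frac{\|K\|_2^2}{(1+\eta)^2}=\int_0^\infty\frac{e^{-2t/\kappa}}{(e^{-t}+\eta)^2}\,\psi(t)\,dt,\qquad
\psi(t):=\frac{c_A}{\Gamma(d_\kappa/2)}\,\E\big[(t-X)^{d_\kappa/2-1}\one_{X<t}\big].
\]
Here $X$ is a sum of independent gamma variables of shape $1/2$ and rates $\alpha_i>0$. Either $X=0$, or its density decays exponentially. In both cases $\psi(t)\sim c_At^{d_\kappa/2-1}/\Gamma(d_\kappa/2)$ as $t\to\infty$.

The range $t<\Lambda/2$ contributes $O(\eta^{1/\kappa-1}\Lambda^{d/2})$. On the remaining range substitute $t=\Lambda+v$. There $\psi(\Lambda+v)/\psi(\Lambda)\le C(1+|v|)^d$, and dominated convergence gives
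\[
\|K\|_2^2\sim\eta^{2/\kappa-2}\,\psi(\Lambda)\int_{-\infty}^\infty\frac{e^{-2v/\kappa}}{(1+e^{-v})^2}\,dv
=\eta^{2/\kappa-2}\,\psi(\Lambda)\,\Gamma(2/\kappa)\Gamma(2-2/\kappa).
\]
Since $\eta=\lambda/N$, this is \eqref{eq:V}.

\medskip
(c) For fixed $\lambda$ we have $\eta\to0$ and $\Lambda\sim\log N$. The claim follows from (a) and (b).

\medskip
(d) The bound $\hat K\le(1+1/\eta)e^{-\xi^\top A^{-1}\xi/2}$ gives $V_m\le C(N^{-1}+N\lambda^{-2})$. If $\lambda^2\ge m$, this is $O(N^{-1}+\sigma^d)$. \qed

\subsection{Proof of Proposition~\ref{prop:laplace}}

We keep the notation above for the new kernel, but take $R:=\sigma^{-1/2}\ell$. In units of $\sigma$, its RKHS $\Hs$ is the Sobolev space of order $(n+1)/2$ on $\R^n$.

{\bf Localization.} The Fourier transform of $e^{\omega\cdot v-|v|}$ is a positive multiple of $(1+(\xi+i\omega)\cdot(\xi+i\omega))^{-(n+1)/2}$. Its real part is positive when $|\omega|=a$ is a small enough constant. As in Lemma~\ref{lem:loc}, the entries of $(G+\lambda I)^{-1}$ are then bounded by $\lambda^{-1}e^{-a|z_i-z_j|/\sigma}$. Now $b(x)=\exp(-\varphi(\sigma x)/\sigma)$, with $\varphi$ smooth and $\varphi(v)\asymp|v|^2$. So the conclusion of Lemma~\ref{lem:loc} holds, and $\|b\|_{C^{n+1}(W_3)}=O(1)$.

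{\bf An energy bound.} Let $\chi$ be a smooth cutoff, equal to one on $[-2,2]^d$ and supported in $(-3,3)^d$. Let $\chi_1$ be a smooth bump on $\R^{n-d}$ with $\chi_1(0)=1$. Extend a function $h$ on $W_3$ by
\[
\mathcal Eh(x,x^\perp):=h(x)\,\chi(x/R)\,\chi_1\big(x^\perp-g(\sigma x)/\sigma\big).
\]
Its support has volume $O(R^d)$, so $\|\mathcal Eh\|_\Hs\le CR^{d/2}\|h\|_{C^{n+1}}$. Let $\mathcal S:\Hs\to\R^m$ be evaluation at the sample, so that $G=\mathcal S\mathcal S^*$. We have $\mathbf b\doteq\mathcal S\mathcal Eb$ and $\|\mathcal S^*(G+\lambda I)^{-1}\mathcal S\|\le1$. It follows that
\begin{equation}\label{eq:energy}
\|\mathcal S^*\tilde w\|_\Hs^2+\lambda|\tilde w|^2\le CR^d,\qquad
\Big|\sum_{j\in\I_2}\tilde w_jh(x_j)\Big|\le CR^d\|h\|_{C^{n+1}(W_3)} .
\end{equation}

{\bf The total weight.} Put $\tau_j:=N^{-1}\chi(x_j/2R)\one_{z_j\in U}$ and $F:=\mathcal S^*\tau$. By independence, $\E\|F-\E F\|_\Hs^2\le\E|\tau|^2\le CR^d/N$. At $z(x)$, the function $\E F$ equals
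\[
\int\exp\Big(-\sqrt{|v|^2+|M_{x,v}\,v|^2}\Big)\,\chi\Big(\frac{x+v}{2R}\Big)\rho(\sigma(x+v))\,dv,
\]
where $M_{x,v}$ is the average of $\nabla g$ over the segment from $\sigma x$ to $\sigma(x+v)$. This matrix is $O(\sigma R)$, and its $x$-derivatives are $O(\sigma)$. For $x\in W_3$, the cutoff equals one unless $|v|\ge R$. Differentiating under the integral shows that the integral is $c_d+O(\sigma R)$ in $C^{n+1}(W_3)$, where $c_d:=\int e^{-|v|}dv$. By \eqref{eq:energy},
\[
\mathbf b^\top\tau=\langle\mathcal S^*\tilde w,F\rangle+\lambda\tilde w^\top\tau
=c_d\sum_j\tilde w_j+O_p\big(R^d(\sigma R+N^{-1/2})\big).
\]
The left side has mean of order $\sigma^{-d/2}=R^d\ell^{-d}$ and variance $O(R^d/N)$. Hence $\sum_j\tilde w_j\asymp\sigma^{-d/2}$ with probability tending to one.

On this event, \eqref{eq:energy} gives $|\bar w|=\tO(\sigma^{d/4})$, so the fluctuations vanish. Applying \eqref{eq:energy} to $h=\langle f\circ z-\mu^*,e\rangle$, for unit vectors $e$, bounds the bias by $\tO(\sigma^{1/2})$. \qed

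\subsection{Proofs of Corollaries~\ref{cor:cov} and \ref{cor:class}}

{\bf Corollary~\ref{cor:cov}.} On $U$, the parameter is a smooth function of the output. Expand $\theta-\theta^*$ and $(\theta-\theta^*)(\theta-\theta^*)^\top$ as in \eqref{eq:bias}, with $s$ so large that the remainder is $o(\sigma^2)$. This is possible because $NV_m$ is bounded by a power of $m$. The first expansion gives $\bar\theta-\theta^*=o(\sigma)$. For the second, use \eqref{eq:mom} and
\[
\int xx^\top K\,dx=-\nabla^2\hat K(0)=A^{-1}-(1+\eta)^{-1}I .
\]
Let $M$ be $\nabla\rr(\theta^*)$, viewed as an isomorphism onto the tangent space. Then $H=M^\top AM$ and $H_0=M^\top M$. The limit is $M^{-1}(A^{-1}-I)M^{-\top}=H^{-1}-H_0^{-1}$. \qed

\medskip\noindent{\bf Corollary~\ref{cor:class}.} By compactness and the implicit function theorem, $\Omega$ is open and $y\mapsto z^*(y)$ is smooth on it. Its derivative is $A^{-1}$ composed with the tangential projection. In particular, it is not constant on any open set.

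(a) The constants in the proof of Theorem~\ref{thm:ek} depend on $y$ only through bounds on $|y-z^*|$, $A^{\pm1}$, $p(z^*)^{\pm1}$, the chart and finitely many derivatives of $g$ and $\rho$, and the constant $c$ in Lemma~\ref{lem:loc}. These are uniform on $\mathcal Y$.

Choose $\alpha\in(0,1/2)$ with $1-\alpha<1/\max_{\mathcal Y}\kappa$. The inequality $e^{-|\xi|^2/2}+\eta\ge\eta^\alpha e^{-(1-\alpha)|\xi|^2/2}$ gives $V_m\le CN^{2\alpha-1}$ on $\mathcal Y$. Combine \eqref{eq:bias}, Hoeffding's inequality with deviation $\ell\sqrt{V_m}$, and a union bound. On nets of $\mathcal Y$ of polynomial size, almost surely $\bar\mu(y)-f(z^*(y))\to0$ uniformly, and $\sum_j\tilde w_j(y)$ is eventually bounded below by a positive constant.

The entries $\mathbf b_j(y)=\exp(-(|z_j-y|^2-\mathrm{dist}(y,S)^2)/2\sigma^2)$ are $C\sigma^{-2}$-Lipschitz on $\mathcal Y$. So $\tilde w(y)$ has a Lipschitz constant polynomial in $m$. A fine enough net extends both conclusions to all of $\mathcal Y$, on which $|f(z^*(y))|$ is bounded away from zero.

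(b) By Lemma~\ref{lem:loc}, the weight vectors at the given points have disjoint supports, up to negligible errors. Their fluctuation terms are thus conditionally independent, up to negligible errors. At each point $V_m\to\infty$. By the proof of Theorem~\ref{thm:main}(a), the variables $\bar\mu(y)/\sqrt{V_m(y)}$ converge jointly to independent centered normals with variances $1-f(z^*(y))^2>0$. By \eqref{eq:mass}, their signs are the predictions. Any nonempty open subset of the region contains arbitrarily many points with distinct nearest points, which proves the second claim.

For the last statements, let $\varrho$ be the reach. By \citet[Theorem~4.18]{Fed59}, the distance from $z-z^*$ to the tangent space at $z^*$ is at most $|z-z^*|^2/(2\varrho)$ for all $z\in S$. Hence $\|A-I\|\le|y-z^*|/\varrho$, and $0\prec A\prec2I$ when $|y-z^*|<\varrho$.

Finally, the map $(z,v)\mapsto z+v$ on the normal bundle has Jacobian $\det A$. The points of $\Omega$ within distance $t$ of $S$ that have $\kappa\le2$ therefore have volume at most $2^d\,\mathrm{vol}(S)$ times that of an $(n-d)$-dimensional ball of radius $t$. The whole $t$-neighborhood has volume at least $ct^n$, and $\Omega$ has full measure. \qed

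\end{document}
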